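# TWO-SOURCE LOCALITY BOUNDS CAN UNDERESTIMATE MESSAGE-PASSING DEPTH BY A FACTOR $(\log n)^{1/2-o(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every pair of sources can be handled in one round, can a single shallow algorithm minimize the Dirichlet energy for all sources? We show that it cannot, and we bound how large the discrepancy can be. We construct unweighted $n$-vertex graphs of diameter $D=\Theta(\sqrt{\log n}/(\log\log n)^{3/2})$ on which, for every source, the exact two-orientation minimax gap after one round is at most a $1/\log n$ fraction of the initial gap. Yet for an absolute $c>0$, every algorithm of depth at most $cD$ retains a $1-o(1)$ fraction of the gap on some source. This holds with nonlinear computation, unbounded messages, randomization and arbitrary graph-specific labels. Conversely, at relative gap $1/4$, two-orientation depth $K$ implies all-source depth $O((K+1)\log n)$ on every weighted graph, and $O(K+1)$ on graphs excluding a fixed minor. If only boundedly many normalized Laplacian eigenvalues lie below a fixed threshold, the bound is $O(K+\sqrt{(K+1)\log n})$. Our examples belong to this last class, so the exponent $1/2$ is optimal there.

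## 1 INTRODUCTION

Depth lower bounds for local algorithms and graph neural networks (GNNs) commonly compare inputs that look alike near some vertex but require different outputs (Linial, 1992; Loukas, 2020). For sourced Dirichlet energies, Anonymous (2027) made the two-input comparison exact. On any graph, the best $K$-round gap over the two sources $\pm b$ is a least-squares value $V_K(b)$, and on paths it yields a half-diameter threshold. That work uses $V_K$ to select depth before training, and leaves larger correlated source families open.

A solver is usually expected to accept any source. The natural depth estimate is then the least $K$ at which $V_K(b)$ is small for every $b$. This estimate captures every argument that compares two sources. We ask how far it can lie below the true depth.

The two quantities differ in the order of quantifiers. The algorithm attaining $V_K(b)$ stores an answer tailored to $b$ and only has to detect a sign, so a vertex needs to see just one point of the support. An algorithm for all sources must also aggregate what it sees with enough precision. We build graphs on which detection is immediate but precise aggregation takes a constant fraction of the diameter.

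**Contributions and scope.** There are three results.

*(i) Any weighted graph.* Two Gaussian source ensembles whose covariances agree at short range give a lower bound for every local algorithm (Theorem 3.1).

*(ii) A separation.* On a family of Cayley graphs, this bound gives depth $\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$, although $V_1(b)$ is negligible for every $b$ (Theorem 3.2). The same ratio of depths occurs on weighted graphs of maximum degree three (Corollary A.1).

*(iii) Limits on further improvement.* At relative gap $1/4$, no lower bound can exceed the two-orientation depth (plus one) by more than a factor $O(\log n)$. The factor is $O(\sqrt{\log n})$ with boundedly many small eigenvalues, and constant when a fixed minor is excluded (Theorem 4.1).

The question has an analogue in coarse geometry, where quasi-local operators are compared with operators of finite propagation (Špakula & Zhang, 2020; Ozawa, 2023; Zhang & Zhu, 2026). Our construction uses the generator of Nisan & Wigderson (1994) and the halving argument of Littlestone (1988). Appendix B describes these connections.

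## 2 PROBLEM AND LOCAL MODEL

### 2.1 Energies and projections

Let $G$ be a connected graph on a set $V$ of $n\ge2$ vertices, with positive edge weights and Laplacian $L$. Distances and balls $B(v,r)$ use hop count. Logarithms are natural. A *source* is a vector $b$ with $\mathbf 1^\top b=0$. Put

$$F_b(x)=\tfrac12x^\top Lx-b^\top x,\qquad \mathcal E(b)=\tfrac12b^\top L^\dagger b .$$

Let $\mathcal H=\mathbb R^V/\mathbb R\mathbf 1$, with norm $\|f\|^2=f^\top Lf$. The gap of an output $x$ is

$$\operatorname{gap}_b(x)=F_b(x)+\mathcal E(b)=\tfrac12\|x-L^\dagger b\|^2 ,$$

so $\mathcal E(b)$ is the gap of the zero output.

For $U\subseteq V$, let $P_U$ be the orthogonal projection in $\mathcal H$ onto the functions vanishing off $U$. Let $Q_S=I-P_{V\setminus S}$. The range of $Q_S$ consists of the potentials $L^\dagger a$ of sources $a$ supported in $S$.

### 2.2 Local algorithms and two depths

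**Definition 2.1** (Local algorithm). *An algorithm is $K$-local if its output at each vertex $v$ is a measurable function of $b|_{B(v,K)}$ and of private or shared coins independent of $b$. The function may depend arbitrarily on $G$ and $v$.*

The dependence on $G$ and $v$ covers all source-independent labels.

Let $V_K(b)$ be the least value of $\operatorname{gap}_b(z)$ over vectors $z$ supported within distance $K$ of $\operatorname{supp}b$. By Theorem 3.3 of Anonymous (2027), this is the exact minimax gap of $K$-local algorithms on $\{b,-b\}$. An arbitrary pair $\{b,b'\}$ reduces to $\pm(b-b')/2$ by storing the mean source and its potential in the labels. Define

$$K^{\rm pair}=\min\{K:\ V_K(b)\le\mathcal E(b)/4\text{ for all }b\},$$

$$K^{\rm all}=\min\{K:\ \text{some $K$-local algorithm has }\mathbb E\operatorname{gap}_b\le\mathcal E(b)/4\text{ for all }b\}.$$

Then $K^{\rm pair}\le K^{\rm all}$.

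**Proposition 2.2** (Two orientations measure an angle). *Let*

$$\beta_K=\sup\frac{|a^\top L^\dagger b|}{(a^\top L^\dagger a)^{1/2}(b^\top L^\dagger b)^{1/2}},$$

*where $a,b$ range over nonzero sources whose supports are more than $K$ apart, and $\sup\emptyset=0$. Then $\sup_{b\ne0}V_K(b)/\mathcal E(b)=\beta_K^2$. Moreover, $\|Q_SQ_T\|\le\beta_K$ whenever $\operatorname{dist}(S,T)>K$.*

*Proof.* If $T$ is the set of vertices more than $K$ from $\operatorname{supp}b$, then $2V_K(b)=\|Q_TL^\dagger b\|^2$. Both claims follow from the description of the ranges of $Q_S$ and $Q_T$. □

## 3 A LOCAL LOWER BOUND BEYOND TWO ORIENTATIONS

### 3.1 Indistinguishable ensembles on a general graph

**Theorem 3.1** (Ensemble lower bound). *Let $b$ and $b'$ be centered Gaussian sources with $\mathbb Eb_ub_v=\mathbb Eb'_ub'_v$ whenever $\operatorname{dist}(u,v)\le2R+1$. Every $R$-local algorithm satisfies*

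$$\mathbb E\operatorname{gap}_b(x(b))\ \ge\ \mathbb E\,\mathcal E(b)-\mathbb E\,\mathcal E(b').$$

*Proof.* Assume the left side is finite, so that $\mathbb E\|x(b)\|^2<\infty$. Clipping all outputs to $[-t,t]$ preserves locality and does not increase $\|x\|$. By dominated convergence as $t\to\infty$, it suffices to treat bounded outputs.

Each term $w_{uv}(x_u-x_v)^2$ or $b_vx_v$ of $F_b(x(b))$ depends only on the coins and on the source in a set of diameter at most $2R+1$. The two sources have the same law on such a set. Hence

$$\mathbb EF_b(x(b))=\mathbb EF_{b'}(x(b'))\ge-\mathbb E\,\mathcal E(b').\qquad\square$$

### 3.2 The separation

**Theorem 3.2** (One round for pairs, a fraction of the diameter for all sources). *There is $c>0$ such that, for every sufficiently large power of two $N$, there is a connected unweighted Cayley graph on $n=2^{N+1}$ vertices with the following properties.*

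1. *Its diameter is $D=\Theta(\sqrt{\log n}/(\log\log n)^{3/2})$. Its normalized Laplacian has exactly one nonzero eigenvalue below $1/2$.*
2. *Every source satisfies $V_1(b)\le\mathcal E(b)/\log n$.*
3. *Every $R$-local algorithm with $R\le cD$ has a nonzero source $b$ on which*
$$\mathbb E\operatorname{gap}_b\ \ge\ \big(1-e^{-\sqrt{\log n}}\big)\,\mathcal E(b).$$

*In particular,*

$$\boxed{K^{\rm pair}\le1,\qquad K^{\rm all}=\Theta\!\left(\frac{\sqrt{\log n}}{(\log\log n)^{3/2}}\right).}$$

Write $m=16N=2^\ell$ and set

$$\rho=\Big\lfloor\tfrac1{300}\sqrt{N/\ell^3}\Big\rfloor,\qquad H=20\ell^3\rho,\qquad s=72H .\tag{1}$$

Then $3\rho s\le N/16$, $s=\Theta(\sqrt{N\ell^3})$ and $N/s=\Theta(\rho)$. All estimates in this section are for large $N$.

The graph will be two copies of $\Gamma=\mathbb F_2^N$ joined by a cut of conductance about $e^{-H/2}$. Within a copy, sets of density $e^{-H}$ will be within distance one of each other, which removes the two-source obstruction. The ball of radius $\rho$ will admit a certificate of Fourier norm only $e^{H/4}$, which produces the two ensembles. The conductance is chosen between these two scales.

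Given vectors $u_1,\dots,u_m\in\Gamma$ and $A\subseteq[m]$, write $\langle A\rangle=\operatorname{span}\{u_a:a\in A\}$. Write $\chi_\xi(x)=(-1)^{\xi\cdot x}$, and expand functions on $\Gamma$ as $f=\sum_\xi\hat f(\xi)\chi_\xi$.

**Lemma 3.3** (Random ingredients). *There are $u_1,\dots,u_m\in\Gamma$ and $s$-element sets $\Lambda_1,\dots,\Lambda_N\subseteq[m]$ such that:*

- *(a) for each $\xi\ne0$, $\chi_\xi(u_a)=-1$ for at least $m/4$ indices $a$;*
- *(b) any $N/16$ of the $u_a$ are linearly independent;*
- *(c) $|\Lambda_i\cap\Lambda_j|\le s/2$ for $i\ne j$;*
- *(d) any $\lceil5N/s\rceil$ of the subspaces $\langle\Lambda_j\rangle$ together span $\Gamma$.*

The proof consists of union bounds (Appendix C).

### 3.3 A small family of subspaces spreads every dense set

**Lemma 3.4.** *There is a family $\mathcal A$ of at most $9H\,2^{2\ell^2}$ subsets of $[m]$, each of size at most $18H$, with the following property. For every $S\subseteq\Gamma$ of density at least $e^{-H}$, there is $A\in\mathcal A$ such that $S+\langle A\rangle$ has density greater than $1/2$.*

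*Proof. The family.* For functions $p,p':[\ell]\to[2\ell]$, let $\operatorname{agr}(p,p')$ count the points where they agree. For fixed $p'$ and uniform $p$,

$$\mathbb E\,2^{\operatorname{agr}(p,p')}=(1+1/(2\ell))^\ell<2 .$$

So we can choose $p_1,\dots,p_{9H}$ successively with $\sum_{j<i}2^{\operatorname{agr}(p_i,p_j)}\le18H$ for every $i$.

Identify $[m]$ with $\{0,1\}^\ell$. For a seed $y\in\{0,1\}^{\ell\times2\ell}$, put $z_i(y)=(y_{r,p_i(r)})_{r\le\ell}\in[m]$. Let $A_{i,y}$ be the set of all values $z_j(y')$, where $j<i$ and $y'$ agrees with $y$ outside the $\ell$ bits read by $z_i$. Let $\mathcal A$ consist of all these sets.

By the choice of the $p_i$, we have $|A_{i,y}|\le18H$. The set $A_{i,y}$ contains $z_1(y),\dots,z_{i-1}(y)$. For uniform $y$, the index $z_i(y)$ is uniform and independent of $A_{i,y}$.

*Entropy loss.* Let $f$ be the density, relative to uniform measure on $\Gamma$, of the uniform distribution on $S$. Let $f_A$ be its average over the cosets of $\langle A\rangle$. Write $\operatorname{Ent}g=\mathbb E[g\log g]$, and define

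$$\delta(a\mid A)=\operatorname{Ent}f_A-\operatorname{Ent}f_{A\cup\{a\}}=\mathrm{KL}\big(f_A\,\|\,f_{A\cup\{a\}}\big).$$

For $A\subseteq A'$, averaging both arguments over $\langle A'\rangle$ gives $\delta(a\mid A')\le\delta(a\mid A)$, by data processing.

Suppose $S+\langle A\rangle$ has density at most $1/2$, and put $h=\sqrt{f_A}$. Then $\mathbb Eh^2=1$, and $(\mathbb Eh)^2\le1/2$ by Cauchy–Schwarz. Relative entropy dominates squared Hellinger distance, and $\sqrt{f_{A\cup\{a\}}}$ is invariant under translation by $u_a$. Therefore

$$\delta(a\mid A)\ \ge\ \mathbb E\Big(h-\sqrt{f_{A\cup\{a\}}}\Big)^2\ \ge\sum_{\xi:\,\chi_\xi(u_a)=-1}\hat h(\xi)^2 .$$

Averaging over $a$ and using Lemma 3.3(a) gives

$$\mathbb E_a\,\delta(a\mid A)\ge\tfrac14\operatorname{Var}h\ge\tfrac18 .\tag{2}$$

*Telescoping.* If the lemma fails for $S$, then (2) holds for every $A\in\mathcal A$. We have $\operatorname{Ent}f\le H$, and $\operatorname{Ent}$ is nonnegative on densities. Thus

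$$H\ \ge\ \sum_{i=1}^{9H}\mathbb E_y\,\delta\big(z_i\mid\{z_1,\dots,z_{i-1}\}\big)\ \ge\ \sum_{i=1}^{9H}\mathbb E_y\,\delta(z_i\mid A_{i,y})\ \ge\ \frac{9H}8,$$

a contradiction. □

Now define

$$\mathcal F=\{A\cup A':A,A'\in\mathcal A\}\cup\{\Lambda_1,\dots,\Lambda_N\},\qquad \Sigma=\bigcup_{A\in\mathcal F}\langle A\rangle\setminus\{0\}.$$

The family $\mathcal F$ has at most $2^{5\ell^2}$ members, each of size at most $s$.

If $S$ and $T$ both have density at least $e^{-H}$, then $S+\langle A\rangle$ meets $T+\langle A'\rangle$ for some $A,A'\in\mathcal A$. Hence

$$(S+T)\cap(\Sigma\cup\{0\})\ne\emptyset .\tag{3}$$

### 3.4 Balls admit a certificate of small Fourier norm

**Lemma 3.5.** *There is a function $\psi:\Gamma\to\mathbb R$ that equals $1$ on every sum of at most $\rho$ elements of $\Sigma$ and satisfies*

$$\sum_\xi|\hat\psi(\xi)|\le e^{H/4},\qquad|\hat\psi(0)|\le\tfrac12 .$$

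*Proof.* Let $\mathcal G$ be the family of unions of $\rho$ members of $\mathcal F$, with repetition allowed. Its members have size at most $\rho s$, and $|\mathcal G|\le2^q$ for $q=5\ell^2\rho$. Direct inclusion–exclusion over $\mathcal G$ would have too many terms, so we first construct disjoint cases.

*A decision tree.* The tree queries membership in an unknown set $Z\subseteq[m]$. Let $Y$ be the set of indices found so far to belong to $Z$. Let $\mathcal G_Y$ consist of the members of $\mathcal G$ that contain $Y$. Let $C_Y$ be the set of indices lying in more than half of the members of $\mathcal G_Y$. Each step is as follows.

- If $\mathcal G_Y$ is empty, reject.
- Otherwise, if every index outside $C_Y$ has been queried, accept.
- Otherwise, query the least unqueried index outside $C_Y$.

Every subset of a member of $\mathcal G$ is accepted. Each positive answer at least halves $|\mathcal G_Y|$, so $|Y|\le q$ at an accepting leaf. There we also have $Y\subseteq C_Y$, and $|C_Y|\le2\rho s$ by counting incidences.

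The inputs reaching an accepting leaf therefore form an interval $\{Z:Y\subseteq Z\subseteq C\}$ with $C\subseteq C_Y$. The input $Z=Y$ reaches that leaf, so distinct leaves have distinct sets $Y$. Thus there are at most $(m+1)^q$ accepting leaves.

*The certificate.* Set

$$\psi=\sum_{\text{accepting }(Y,C)}\ \sum_{J\subseteq Y}(-1)^{|J|}\,\mathbf 1_{\langle C\setminus J\rangle}.$$

A sum $x$ of at most $\rho$ elements of $\Sigma$ has the form $\sum_{a\in Z}u_a$, with $Z$ contained in a member of $\mathcal G$. Since $|Z\cup C|\le3\rho s\le N/16$, Lemma 3.3(b) shows that $x\in\langle C\setminus J\rangle$ if and only if $Z\subseteq C\setminus J$. The inner sum at $x$ is then the indicator of $Y\subseteq Z\subseteq C$. Exactly one leaf contributes, so $\psi(x)=1$.

The formula has at most $(2m+2)^q\le e^{\ell q}=e^{H/4}$ terms. Each is, up to sign, a subspace indicator with Fourier $\ell_1$ norm $1$ and mean at most $2^{2\rho s-N}$. Both estimates follow, because $H=o(N)$. □

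### 3.5 Proof of Theorem 3.2

*The graph.* Choose any $\Sigma'\subseteq\Sigma$ of size $\lceil e^{-H/2}|\Sigma|\rceil$. Let $G$ be the Cayley graph of $\Gamma\times\mathbb F_2$ with generators $(\Sigma\times\{0\})\cup(\Sigma'\times\{1\})$. Its degree is $\Delta=|\Sigma|+|\Sigma'|$.

*Spectrum and diameter.* By Lemma 3.3(b) and (c), distinct subspaces $\langle\Lambda_i\rangle$ and $\langle\Lambda_j\rangle$ share at most $2^{s/2}$ points. Every other member of $\mathcal F$ spans at most $2^{36H}=2^{s/2}$ points. So $\mathbf 1_\Sigma$ and $\sum_j\mathbf 1_{\langle\Lambda_j\rangle}$ differ in $\ell_1$ by at most $(N^2+|\mathcal F|)2^{s/2}\le2^s$.

A character sums to zero on a subspace unless it is trivial there. Lemma 3.3(d) now gives

$$|\Sigma|\ge(N-1)2^s,\qquad\Big|\sum_{x\in\Sigma}\chi_\xi(x)\Big|\le\big(\lceil5N/s\rceil+1\big)2^s\quad(\xi\ne0).$$

Consequently, every character $(\xi,\tau)$ with $\xi\ne0$ is an eigenvector of $L/\Delta$ with eigenvalue $1+O(1/s)$. The remaining nonconstant unit eigenvector is $\varphi(x,\tau)=(-1)^\tau/\sqrt n$, with eigenvalue

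$$\lambda=2|\Sigma'|/\Delta\in[e^{-H/2},3e^{-H/2}].\tag{4}$$

Lemma 3.3(d) also gives $D\le\lceil5N/s\rceil+1=O(\rho)$.

*Every pair is easy.* On the space of sources,

$$\Delta L^\dagger=I+(\lambda^{-1}-1)\varphi\varphi^\top+O(1/s)\tag{5}$$

in Euclidean operator norm. Write $|a|_*^2=\Delta a^\top L^\dagger a$. Then $\|a\|_2\le\sqrt2\,|a|_*$ and $|\varphi^\top a|\le\sqrt\lambda\,|a|_*$.

Let $a$ and $b$ be sources with supports more than one hop apart. By (3), one of the supports, say that of $a$, has density below $e^{-H}$ in $\Gamma\times\{0\}$. Because $a$ sums to zero,

$$|\varphi^\top a|=\frac2{\sqrt n}\Big|\sum_xa(x,0)\Big|\le\sqrt2\,e^{-H/2}\|a\|_2\le2e^{-H/2}|a|_* .$$

Since $a^\top b=0$, equations (4) and (5) give $\beta_1\le2e^{-H/4}+O(1/s)$. Thus $\beta_1^2=O(1/(N\ell^3))\le1/\log n$, and Proposition 2.2 proves part 2.

*The full family is hard.* Expand $1-\psi=\sum_\xi c_\xi\chi_\xi$. By Lemma 3.5, $c_0\ge1/2$ and $\sum_{\xi\ne0}|c_\xi|\le e^{H/4}$. With independent standard Gaussians $g_\xi$, define

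$$b(x,\tau)=(-1)^\tau\sum_{c_\xi>0}\sqrt{c_\xi}\,g_\xi\chi_\xi(x),\qquad b'(x,\tau)=(-1)^\tau\sum_{c_\xi<0}\sqrt{-c_\xi}\,g_\xi\chi_\xi(x).$$

Both are sources. Their covariances at $(x,\tau)$ and $(x',\tau')$ differ by $(-1)^{\tau+\tau'}(1-\psi)(x+x')$. This vanishes when the two vertices are within distance $\rho$.

Only $b$ excites $\varphi$, and so

$$\mathbb E\,\mathcal E(b)\ge\frac n{2\Delta}\cdot\frac1{2\lambda},\qquad\mathbb E\,\mathcal E(b')\le\frac n{2\Delta}\cdot2e^{H/4},\qquad\frac{\mathbb E\,\mathcal E(b')}{\mathbb E\,\mathcal E(b)}\le12e^{-H/4}.\tag{6}$$

The last quantity is less than $e^{-\sqrt{\log n}}$. If $2R+1\le\rho$, Theorem 3.1 shows that some nonzero realization of $b$ satisfies the inequality in part 3. Since $D=O(\rho)$, this covers all $R\le cD$ for a suitable $c$.

Finally, a $D$-local algorithm can output $L^\dagger b$ exactly. Hence $D=\Omega(\rho)$, which completes part 1. □

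## 4 A NEARLY MATCHING LOCAL ALGORITHM

We now turn solvability of every pair into one solver for all sources.

**Theorem 4.1** (Upper bounds). *Let $G$ be a connected weighted graph, and let $K=K^{\rm pair}$.*

1. *Always, $K^{\rm all}=O((K+1)\log n)$.*
2. *If the normalized Laplacian has at most $k$ nonzero eigenvalues below $\gamma\in(0,1]$, then $K^{\rm all}=O_{k,\gamma}\big(K+\sqrt{(K+1)\log n}\big)$.*
3. *If $G$ excludes a fixed minor, then $K^{\rm all}=O(K+1)$, with a constant depending on the minor.*

*All three bounds are achieved by deterministic linear algorithms with graph-specific labels.*

Together with Theorem 3.2, part 2 gives the following.

**Corollary 4.2** (The exponent for one bottleneck). *Consider connected weighted graphs with at most $n$ vertices and at most one nonzero normalized Laplacian eigenvalue below $1/2$. The largest value of $K^{\rm all}/(K^{\rm pair}+1)$ among them is $\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$ and $O(\sqrt{\log n})$.*

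### 4.1 Block solves on a random partition

Throughout, $\beta_K\le1/2$ and $\kappa=16(K+2)$. For a partition of $V$ into cells, let $U_t$ be the set of vertices whose $t$-ball lies in one cell, and let $U=U_1$. Parts of $U$ in different cells are nonadjacent, so functions supported on them are orthogonal in $\mathcal H$. For a random partition, put $M=\mathbb EP_U$, so that $0\preceq M\preceq I$.

**Lemma 4.3** (Large padding probability). *If $\Pr[v\in U_{K+2}]\ge3/4$ for every $v$, then $M\succeq I/4$.*

*Proof.* The sets $S=U_{K+1}$ and $T=V\setminus U$ are more than $K$ apart. Two orthogonal projections satisfy $\|Q_S+Q_T\|\le1+\|Q_SQ_T\|$. Hence $P_U=I-Q_T\succeq Q_S-I/2$.

Also, $\|Q_Sf\|^2=\min\{\|f-z\|^2:z|_S=0\}$ is at least the energy of $f$ on the edges inside $S$. An edge lies inside $S$ whenever one of its endpoints lies in $U_{K+2}$. So $\mathbb EQ_S\succeq3I/4$. □

Part 2 of the theorem needs padding probabilities far below $1/2$, where this argument gives nothing. We handle them by splitting functions directly. The first step is to choose one additive constant that works for every split.

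**Lemma 4.4** (A common gauge). *For each $f\in\mathbb R^V$ there is a constant $c_f$ with the following property. Whenever $\operatorname{dist}(S,T)\ge\kappa$, some $g$ satisfies*

$$g=f-c_f\text{ on }S,\qquad g=0\text{ on }T,\qquad\|g\|\le2\|f\|.$$

*Proof.* We may assume $S\ne\emptyset$. For each pair $(S,T)$, the admissible constants form an interval. By Helly's theorem on the line, it suffices to find one constant for any two pairs $(S_1,T_1)$ and $(S_2,T_2)$.

Choose $\theta_1,\theta_2$ uniformly from $\{0,\dots,\kappa-1\}$. Partition $V$ according to the two values $\lfloor(\operatorname{dist}(v,S_i)+\theta_i)/\kappa\rfloor$. Each value is nonconstant on a given $(K+2)$-ball with probability at most $2(K+2)/\kappa=1/8$. Lemma 4.3 gives $M\succeq I/4$.

Let $f_U$ be a representative of $P_UM^{-1}f$ that vanishes off $U$. Then $\mathbb Ef_U=f-c$ for some constant $c$, and

$$\mathbb E\|f_U\|^2=\langle f,M^{-1}f\rangle\le4\|f\|^2 .$$

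Let $W_i$ be the union of the cells that meet $S_i$. It contains $S_i$ and avoids $T_i$. Restricting $f_U$ to $W_i$ does not increase its norm, by orthogonality. So $g_i=\mathbb E[f_U\mathbf 1_{W_i}]$ works for both $i=1$ and $i=2$, with the same $c$. □

**Lemma 4.5** (Any padding probability). *If $\Pr[v\in U_\kappa]\ge p>0$ for every $v$, then $M\succeq(p^4/49)I$.*

*Proof.* Fix $f$, and replace it by $f-c_f$. For each partition, apply Lemma 4.4 to $S=U_\kappa$ and $T=V\setminus U$, and put $h=\min(|g|,|f|)$.

The function $h$ vanishes off $U$, equals $|f|$ on $U_\kappa$, and has $\|h\|\le3\|f\|$. Its mean $\bar h=\mathbb Eh$ satisfies $p|f|\le\bar h\le|f|$ and $\|\bar h\|\le3\|f\|$. Define $\tilde f=fh/\bar h$, with value zero where $f=0$. Then $\tilde f$ vanishes off $U$, and $\mathbb E\tilde f=f$.

To bound $\|\tilde f\|$, consider $\Phi(x,y,z)=xy/z$ on the region $0\le y\le|x|$, $p|x|\le z\le|x|$, with $\Phi(0)=0$. This region is the union of two convex cones, one for each sign of $x$. On each cone, all partial derivatives of $\Phi$ are bounded by $p^{-2}$. For points in opposite cones,

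$$|\Phi-\Phi'|\le(|x|+|x'|)/p=|x-x'|/p .$$

Applying these bounds on each edge gives

$$\|\tilde f\|\le p^{-2}\big(\|f\|+\|h\|+\|\bar h\|\big)\le7p^{-2}\|f\| .$$

Therefore $\|f\|^2=\mathbb E\langle P_Uf,\tilde f\rangle\le7p^{-2}\|f\|\,\langle f,Mf\rangle^{1/2}$. □

### 4.2 Proof of Theorem 4.1

Call an operator $X$ on $\mathcal H$ *$r$-local* if a linear $r$-local algorithm outputs a representative of $XL^\dagger b$. We use four facts.

- Linear combinations preserve locality. The product of an $r$-local and an $r'$-local operator is $(r+r'+1)$-local, since applying $L$ between them takes one round.
- The operator $\mathcal N=\operatorname{diag}(L)^{-1}L$ is $0$-local and self-adjoint on $\mathcal H$. Its eigenvalues are the nonzero normalized Laplacian eigenvalues, which lie in $(0,2]$.
- If all cells have diameter at most $r$ in $G$, then $M$ is $r$-local. Indeed, $P_UL^\dagger b$ is a sum of separate Dirichlet solves, each using the source in one cell.
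- If $I-T$ is $r$-local and $\|T\|\le1/2$, then $K^{\rm all}\le r$.

Fix an integer $J\ge1$. Following Calinescu et al. (2005), choose a uniform $j\in[J]$ and a uniform ordering of $V$. Assign each vertex to the first vertex within distance $(2j-1)\kappa$ of it. The cells have diameter less than $4J\kappa$.

The ball $B(v,\kappa)$ lies in one cell if the first vertex of $B(v,2j\kappa)$ belongs to $B(v,(2j-2)\kappa)$. By the arithmetic–geometric mean inequality,

$$\Pr[v\in U_\kappa]\ \ge\ \frac1J\sum_{j=1}^J\frac{|B(v,(2j-2)\kappa)|}{|B(v,2j\kappa)|}\ \ge\ n^{-1/J}.$$

Lemma 4.5 now gives a $4J\kappa$-local operator $M$ with

$$\mu I\preceq M\preceq I,\qquad\mu=n^{-4/J}/49 .\tag{7}$$

*Part 1.* Take $J=\lceil\log_2n\rceil$, so that $\mu\ge1/784$, and let $T=(I-M)^{784}$.

*Part 2.* Put $Y=(I-\mathcal N/2)^t$ and $X=I-Y(I-M)Y$. The operator $X$ is a polynomial in $\mathcal N$ and $M$ without constant term, and it is $O(t+J\kappa)$-local. By (7),

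$$0\preceq I-X\preceq(1-\mu)Y^2 .$$

So the spectrum of $X$ lies in $[\mu,1]$. By the min–max principle, at most $k$ of its eigenvalues $\mu_i$ lie below $1-e^{-\gamma t}$. The operator

$$T=(I-X)\prod_i(I-X/\mu_i)$$

vanishes on the corresponding eigenvectors, and $\|T\|\le e^{-\gamma t}\mu^{-k}$.

This norm is at most $1/2$ for some $t=O_{k,\gamma}(1+(\log n)/J)$. The resulting depth is $O_{k,\gamma}((\log n)/J+(K+1)J)$. Choose $J=\lceil\sqrt{(\log n)/(K+1)}\rceil$.

*Part 3.* We use the padded decomposition theorem for minor-free graphs (Klein et al., 1993; Abraham et al., 2019). For a fixed excluded minor and every $t\ge1$, it provides a random partition into cells of diameter $O(t)$ in $G$, with $\Pr[v\in U_t]\ge1/2$ for all $v$. Apply it with $t=\kappa$, use Lemma 4.5, and take $T=(I-M)^{784}$. □

## 5 RELATION TO GNN MODELS

A message-passing network with $R$ layers and a nodewise scalar output is $R$-local, provided its positional features do not depend on the source. Theorem 3.2 therefore applies at every width and to every choice of trained parameters.

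**What changes for depth selection.** For a fixed pair $\pm b$, error above $V_K(b)$ can be attributed to architecture or training, as Anonymous (2027) does. Our result shows that this inference does not extend to a network serving all sources, even after maximizing $V_K(b)/\mathcal E(b)$ over $b$. On our graphs that maximum is $o(1)$ at depth one, while a $1-o(1)$ fraction of the gap is unavoidable up to depth $cD$. On paths, trees and planar graphs, Theorem 4.1 shows that the same computation predicts the depth for relative gap $1/4$ up to constants.

## 6 LIMITATIONS

A factor $(\log\log n)^{3/2}$ remains open in Corollary 4.2. For unrestricted graphs, the worst exponent of $\log n$ lies between $1/2$ and $1$, and we do not determine it. The unweighted examples have growing degree $n^{o(1)}$, and the degree-three examples use nonuniform weights. The constants make the separation an asymptotic statement. The upper bounds assume unbounded messages, exact arithmetic and graph-specific preprocessing.

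## 7 CONCLUSION

Comparing two sources can underestimate the depth of Dirichlet energy minimization by a factor $(\log n)^{1/2-o(1)}$. At relative gap $1/4$, this is the worst case for graphs with boundedly many small eigenvalues, and no graph loses more than a logarithmic factor.

## A A BOUNDED-DEGREE EXTENSION

**Corollary A.1.** *For infinitely many $n$, there are weighted $n$-vertex graphs of maximum degree three with*

$$K^{\rm all}/(K^{\rm pair}+1)=\Omega\big(\sqrt{\log n}/(\log\log n)^{3/2}\big).$$

*Proof.* Take $G$ from Theorem 3.2 and let $h=\lceil\log_2\Delta\rceil$. Replace each vertex by a complete binary tree of height $h$ with edge weights $w$. Replace each edge by a path of $h$ edges, each of weight $h$, joining leaves of the corresponding trees. Use each leaf at most once. The resulting graph $G'$ has maximum degree three, and $\log|V(G')|=\Theta(N)$.

Every function on $G'$ decomposes uniquely as $f=f_0+\sum_vf_v+\sum_ef_e$, where:

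- $f_0$ is constant on trees and affine on paths;
- $f_v$ is supported on the nonroot vertices of tree $v$;
- $f_e$ is supported on the interior of path $e$.

The energy of $f_0$ equals the energy in $G$ of its root values. The functions $f_0$ and $f_e$ are mutually orthogonal. All other cross terms are independent of $w$, while the energy of each $f_v$ is $w$ times a positive definite form, plus a fixed nonnegative form. So, with $G$ fixed and $w\to\infty$, the energy of $f$ is uniformly $1+o(1)$ times the sum of the energies of its parts. Passing to dual norms gives

$$a^\top L_{G'}^\dagger a=(1+o(1))\Big(\tilde a^\top L_G^\dagger\tilde a+\sum_vq_v(a)+\sum_eq_e(a)\Big).\tag{8}$$

Here $\tilde a$ is the source on $G$ representing the functional $f_0\mapsto a^\top f_0$. Each $q_v$ or $q_e$ is a nonnegative quadratic form that depends only on the values of $a$ in one tree or path.

The root of each vertex in $\operatorname{supp}\tilde a$ lies within $2h$ of $\operatorname{supp}a$. Roots of adjacent vertices are within $3h$ of each other. Thus, if $a$ and $b$ have supports more than $7h$ apart, then $\tilde a$ and $\tilde b$ have supports more than one hop apart, and no $q_v$ or $q_e$ couples $a$ with $b$. Polarizing (8) gives $\beta_{7h}(G')\le\beta_1(G)+o(1)$. Hence $K^{\rm pair}(G')\le7h$ for large $w$.

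Now place the two ensembles of Section 3.5 on the roots. Roots within distance $h\rho$ in $G'$ correspond to vertices within distance $\rho$ in $G$, so the covariances agree up to distance $h\rho$. By (8), the ratio in (6) changes by a factor $1+o(1)$. Theorem 3.1 gives $K^{\rm all}(G')\ge h\rho/2$, and the ratio of depths is at least $\rho/16$. □

## B RELATED WORK

**Depth for Laplacian problems.** The closest work is Anonymous (2027), which supplies the model and the value $V_K$. Ravi (2026) bounds the number of hops from below by the range over which exact line sensitivities remain large. Najafgholizadeh & Afsharchi (2026) use Gaussian inputs to extend bounds for polynomial filters to nonlinear nodewise readouts. We know of no earlier unbounded separation between the two-source and all-source depths for algorithms with arbitrary labels.

**Quasi-locality.** A small $\beta_K$ is an energy-norm form of quasi-locality. On bounded-geometry spaces with Property A, quasi-local operators are limits of finite-propagation operators (Špakula & Zhang, 2020). Ozawa (2023) showed that this fails on spaces containing expanders. Zhang & Zhu (2026) give quantitative approximations for bounded block rank, with radii that depend on ball sizes. In our setting the operator must be the inverse Laplacian of the communication graph itself, and we compare the two radii at constant accuracy.

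**Dispersers and Fourier norms.** Wigderson & Zuckerman (1999) used extractors to connect large sets better than eigenvalues can certify. Kwok et al. (2022) compare vertex expansion with the best nonnegative reweighting of edges. Our lower bound must also cover signed operators of growing radius.

Lemma 3.4 uses the Nisan–Wigderson generator with the weak designs of Raz et al. (2002). Trevisan (2001) uses that generator to select an extractor's output bits, whereas we use it to select vectors spanning the kernel. Lemma 3.5 combines Littlestone's halving argument with fingerprints in the style of Kleitman & Winston (1982). Chattopadhyay et al. (2020) study unions of subspaces with small Fourier norm and conjecture a related spreading property for random subspaces. We neither use nor prove their conjecture.

**Domain decomposition.** The operator $M$ is an additive Schwarz preconditioner, analyzed through stable decompositions (Xu, 1992). The padding estimate is a simple form of the one in Mendel & Naor (2007). Lemmas 4.4 and 4.5 derive the required decomposition from $V_K$ alone. They play a role similar to the cutoff inequalities of Barlow & Bass (2004).

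## C PROOF OF LEMMA 3.3

Choose the $u_a$ independently and uniformly from $\Gamma$. By Hoeffding's inequality, (a) fails with probability at most $2^Ne^{-m/8}=2^Ne^{-2N}$.

There are at most $(256e)^{N/16}<2^{0.6N}$ nonempty index sets of size at most $N/16$. Each sums to zero with probability $2^{-N}$. So (b) also fails with probability $o(1)$. Fix vectors satisfying (a) and (b).

Choose the $\Lambda_j$ independently and uniformly among the $s$-element subsets of $[m]$. Property (c) fails with probability at most $N^22^s(s/m)^{s/2}=o(1)$.

By (a), a fixed nontrivial character is trivial on $\langle\Lambda_j\rangle$ with probability at most $(3/4)^s$. If (d) fails, some nontrivial character is trivial on $\lceil5N/s\rceil$ of these subspaces. A union bound over characters and subsets of $[N]$ bounds the probability of this by

$$4^N(3/4)^{5N}=(243/256)^N=o(1).\qquad\square$$
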